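# How Many Parameters Can Continual Learning Freeze? A Sharp Threshold for Forgetting and Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freezing part of a model is a standard defence against forgetting, and much effort goes into choosing which part. Existing theory evaluates particular choices but does not say what the best choice can achieve. We answer this question for continual linear regression with $K$ parameters, where each task has at most $n$ samples and at most $s$ trainable parameters. If tasks are trained to convergence, expected forgetting can be kept bounded on all realizable streams if and only if $s\ge (K+n-1)/2$. Below this threshold, every way of selecting the trainable parameters suffers exponentially growing forgetting on an adaptive stream, even if the selector knows the true parameters. When updates are scaled by $\eta$, the exact condition becomes $\eta\kappa\le2$, where $\kappa=(K-n+1)/(s-n+1)$. For randomly ordered tasks and masks chosen from the features, the same threshold separates $O(1/M)$ forgetting after $M$ tasks from exponential worst-case forgetting. Finally, freezing whole layers has no safe regime once tasks have two samples.

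**Index Terms:** Continual Learning, Learning Theory, Parameter Freezing, Volume Sampling.

## I. Introduction

A continual learner receives tasks one after another and must absorb each without losing the earlier ones. The main obstacle is catastrophic forgetting [2]. Since forgetting is caused by parameter changes, a natural response is to let fewer parameters change.

He, Bai and Yang [1] compare this *frozen training* with *initialized training*, which updates every parameter. For two Gaussian tasks and a fixed split of the parameters, they find that freezing can be better when the tasks are close. They then propose adapting the number of frozen network blocks to the observed gradients.

Their work raises three questions about long task sequences. If the trainable set can be chosen anew for every task, using any information at all, how small can it be? How does the answer depend on the magnitude of the update? Does it matter whether single parameters or whole layers are frozen?

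These questions require lower bounds against all selection rules, including rules that use later masks to correct the errors of earlier ones. Our contributions are as follows.

- We prove that bounded forgetting is achievable exactly when $\eta\kappa\le2$ (Theorem 4.4). For training to convergence, **at most $(K-n+1)/2$ parameters can be frozen, however they are chosen**.
- We show that the same threshold governs randomly ordered tasks when masks are chosen from the features (Proposition 4.6 and Theorem 4.8). The best worst-case generalization error is of order $\kappa/M$, and the magnitude $\eta=1/\kappa$ attains it (Corollary 4.9).
- We prove that freezing even one layer on a positive fraction of tasks allows exponential forgetting, for every selection rule and every magnitude (Theorem 5.1).

## II. Previous Research

*Empirical Research on Continual Learning.* Parameter isolation methods protect old tasks with masks obtained by pruning [3] or attention [4]. Zhao et al. [5] observe that forgetting concentrates in a few modules. Iordache et al. [6] show that the number of trainable blocks can change the ranking of continual learning methods.

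*Theoretical Research on Continual Learning.* Evron et al. [7] identify initialized training with a sequence of orthogonal projections, so its forgetting is always bounded on realizable tasks. Under random orderings, the rates of [9], [10] were improved to the optimal $O(1/M)$ by Dereziński and Dong [11]. Their theorem concerns products of symmetric contractions, whereas a frozen update is an oblique projection whose norm can be arbitrarily large. Average-case analyses cover Gaussian tasks without freezing [8], with freezing [1], and with masked low-rank updates on two tasks [12].

*Research on Partial Updates.* The frozen update also appears in adaptive filtering [13], [14], where step-size limits are derived for particular selection rules under statistical assumptions on the input. The closest result is due to Razaviyayn et al. [15], who treat the case $s=n=1$. They prove that sampling entries in proportion to their squares gives convergence for $\eta<2/K$, and they show by example that several other orders diverge. Our positive results extend their scheme through volume sampling [16], [17], and our last-iterate bound adapts the argument of [11].

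To our knowledge, no earlier work determines what is achievable over all selection rules. The lower bounds that do so, and the resulting exact threshold, are the main contribution of this paper.

## III. Problem Setup

Fix integers $1\le n\le s\le K$ and an update magnitude $\eta\in(0,1]$. Put

$$m=K-n+1,\qquad r=s-n+1,\qquad \kappa=m/r. \tag{1}$$

Task $k$ has features $X_k\in\mathbb R^{K\times n_k}$ with $0\le n_k\le n$ linearly independent columns and $\|X_k\|\le1$. An empty task causes no update. As in [7], the stream is *realizable*: the labels are $y_k=X_k^\top\theta^*$ for a common $\theta^*$. The learner starts at $\theta_0$, and its error after task $k$ is $e_k=\theta_k-\theta^*$.

We consider two kinds of stream. In an *adaptive* stream, a task may depend on the learner's past choices. Against a deterministic learner, such a stream can be fixed in advance. In a *random ordering*, tasks are drawn independently from a distribution $\pi$. Forgetting and, for random orderings, generalization error are

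$$F_M=\frac1M\sum_{k=1}^M\|X_k^\top e_M\|^2,\qquad G_M=\mathbb E_{X\sim\pi}\|X^\top e_M\|^2. \tag{2}$$

Both are at most $\|e_M\|^2$, so our lower bounds also hold for the parameter error used in [1].

*Note:* Norms are Euclidean or spectral. The standard basis vectors are $b_i$. The coordinate projection onto a set $S$ is $I_S$, and $x_S=I_Sx$. The orthogonal projection onto the column span of $X_k$ is $P_k$. We identify $\mathbb R^J$ with the vectors supported on $J$.

## IV. Frozen Training vs Initialized Training

We first define the two training modes. We then find the exact threshold on adaptive streams, show that it persists under random orderings, and deduce the optimal update magnitude.

**Training Rule A (Frozen Training).** After seeing task $k$, the learner selects a *mask* $S_k$ of at most $s$ trainable coordinates and sets

$$\theta_k=\theta_{k-1}+\eta\Delta_k,\qquad \Delta_k=\arg\min\{\|\Delta\|:\ \Delta\in\mathbb R^{S_k},\ X_k^\top(\theta_{k-1}+\Delta)=y_k\}. \tag{3}$$

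The mask must be *admissible*, meaning that the constraint can be met. For $\eta=1$ this is the frozen update of [1], which is the limit of gradient descent on the trainable coordinates. On realizable tasks, the update depends on $X_k$ only through its column span.

**Training Rule B (Initialized Training).** This is (3) with all $K$ coordinates trainable, so that $\kappa=1$.

*Volume sampling* draws a mask of size $s$ with probability proportional to $\det(X^\top I_SX)$. Dereziński and Warmuth [17] prove that, for $X\in\mathbb R^{K\times n'}$ of rank $n'\le s$,

$$\mathbb E\big[I_SX(X^\top I_SX)^{-1}\big]=X(X^\top X)^{-1},\qquad \mathbb E\big[(X^\top I_SX)^{-1}\big]\preceq\frac{K-n'+1}{s-n'+1}(X^\top X)^{-1}. \tag{4}$$

Equality holds in the second formula if every mask has positive probability.

**Lemma 4.1.** *For a fixed task with projection $P$, volume sampling maps $e$ to $(I-B)e$, where $\mathbb EB=\eta P$ and $\mathbb EB^\top B\preceq\eta^2\kappa P$. Hence, for $\zeta\in\mathbb C$ and $v\in\mathbb C^K$,*

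$$\mathbb E\|(I-\zeta B)v\|^2\le\|v\|^2-\eta\,(2\operatorname{Re}\zeta-\eta\kappa|\zeta|^2)\,\|Pv\|^2. \tag{5}$$

*Proof.* We have $B=\eta I_SX(X^\top I_SX)^{-1}X^\top$. Apply (4), whose factor is at most $\kappa$ for $n'\le n$, and expand the square. ∎

The converse starts from one identity. Let $n=\eta=1$, and present a sample in the direction $x=(1/e_1,\dots,1/e_K)$, formed from the entries of the current error $e$. Every coordinate then carries the same share of the residual, and for *every* mask $S$ the new error satisfies

$$\|e'\|^2-\|e\|^2=\frac{K(K-2|S|)}{\|x_S\|^2}. \tag{6}$$

This does not yet prove divergence. A selector could drive some coordinates of the error to zero, or so close to zero that the increments are summable. The next lemma rules this out. For a single sample $x$ and a mask $T$, write the error map as

$$Q_T=I-\eta\,\frac{x_Tx^\top}{\|x_T\|^2}. \tag{7}$$

Let $U_j(z)$ be the sum of the $j$ smallest numbers among $z_1^2,\dots,z_m^2$.

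**Lemma 4.2.** *Let $\eta m>2r$. There are $\gamma\ge1$ and $c_0>0$, depending only on $m,r,\eta$, for which $\Phi(z)=\sum_{j=1}^m\gamma^j\log U_j(z)$ has the following property. For every $z\in\mathbb R^m$ without zero entries, there is an $x$ without zero entries such that, for all $T$ with $1\le|T|\le r$, the vector $Q_Tz$ has no zero entry and*

$$\Phi(Q_Tz)\ge\Phi(z)+c_0.$$

The proof is in Appendix A.1. To pass from one sample to $n$, we use the other $n-1$ samples to occupy $n-1$ places in the mask.

Let $|J|\ge2$, and let $z\in\mathbb R^J$ have no zero entry. Call $x\in\mathbb R^J$ *generic* if $x^\top z\ne0$ and neither $x$ nor any $Q_Tz$ with $\emptyset\ne T\subseteq J$ has a zero entry. Generic vectors are dense, because each $z_i\|x_T\|^2-\eta x_i\,x^\top z$ is a nonzero polynomial in $x$.

**Lemma 4.3.** *Let $H$ and $J$ be disjoint, and let the current error $e$ have no zero entry on $H\cup J$. Put $z=e_J$, let $x$ be generic, and let $\xi>0$. There is a task with $|H|+1$ orthonormal samples, supported on $H\cup J$ and with $x$ in their span, such that the following holds for every admissible mask $S$. The set $T=S\cap J$ is nonempty, the new error has no zero entry on $H\cup J$, and its part $z'$ on $J$ satisfies:*

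*(i) if $H\subseteq S$, then $\|z'-Q_Tz\|\le\xi$;*

*(ii) otherwise, $|z_i'|\ge1/\xi$ for $i\in T$ and $z'_i=z_i$ for $i\in J\setminus T$.*

The proof is in Appendix A.2. We can now state the main result.

**Theorem 4.4 (Exact freezing threshold).**

*(a) If $\eta\kappa\le2$, then on every adaptive stream volume sampling satisfies*

$$\mathbb E\|e_M\|^2+\eta(2-\eta\kappa)\sum_{k=1}^M\mathbb E\|P_ke_{k-1}\|^2\le\|e_0\|^2. \tag{8}$$

*In particular, $\mathbb EF_M\le\|e_0\|^2$ for all $M$.*

*(b) If $\eta\kappa>2$, there is $\rho>1$, depending only on $K,n,s,\eta$, with the following property. For every $e_0$ without zero entries, there are $c>0$ and an adaptive stream such that*

$$F_M\ge c\rho^M\qquad\text{for all }M\ge K,$$

*whichever admissible masks of size at most $s$ are selected.*

*Proof.* For (a), condition on the past and the current task, apply (5) with $\zeta=1$, and sum.

For (b), split the coordinates into a set $H$ of size $n-1$ and a set $J$ of size $m$. At each step, let $z$ be the error on $J$ and take $x$ from Lemma 4.2. Perturb $x$ so that it is generic and the gain in $\Phi$ remains at least $2c_0/3$. During the first $m$ steps, also keep $x$ outside the span of its predecessors. Present the task of Lemma 4.3 with a small $\xi$.

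If $H\subseteq S$, then $|T|\le r$, and $\Phi$ increases by at least $c_0/2$ by continuity. Otherwise no $|z_i|$ decreases and $U_m(z')\ge\xi^{-2}$, which gives the same conclusion. Since $\Phi(z)\le(\sum_j\gamma^j)\log\|z\|^2$, the norm of $(e_M)_J$ grows exponentially, at a rate depending only on $m,r,\eta$.

The first $m$ vectors $x^{(1)},\dots,x^{(m)}$ form a basis of $\mathbb R^J$, and each lies in the span of its task. Therefore, for $M\ge m$,

$$F_M\ge\frac1M\sum_{k=1}^m\frac{\langle x^{(k)},e_M\rangle^2}{\|x^{(k)}\|^2}\ge\frac{c'}M\|(e_M)_J\|^2. \tag{9}$$

There are finitely many choices of the first $m$ masks, so one $c'>0$ serves for all of them. Decreasing $\rho$ absorbs the factor $1/M$. ∎

For $\eta=1$, the condition $\eta\kappa\le2$ reads $K-s\le(K-n+1)/2$. Part (b) holds for every sequence of masks. It therefore covers selection by gradients, weight magnitudes, Fisher information, stored data or $\theta^*$ itself. Its tasks are noiseless and share one true parameter, so closeness of the tasks does not make freezing safe.

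**Remark 4.5.** The positive result tolerates noise and task-specific parameters. Let $\eta\kappa<2$, let the labels be arbitrary, and let $\theta^*$ be any reference vector. Write $d_k$ and $d_k^*$ for the distances from $\theta_{k-1}$ and $\theta^*$ to the solution set of task $k$. By (4), the conditional expected increase of $\|e\|^2$ is at most $-\eta(2-\eta\kappa)d_k^2+2\eta d_kd_k^*$. Young's inequality gives

$$\sum_k\mathbb E\,d_k^2\le\frac{2\|e_0\|^2}{\eta(2-\eta\kappa)}+\frac4{(2-\eta\kappa)^2}\sum_k\mathbb E\,(d_k^*)^2.$$

We now turn to random orderings. Strictly inside the stable region, frozen training keeps the $O(1/M)$ rate of initialized training.

**Proposition 4.6.** *If $\eta\kappa<2$, then under every random ordering volume sampling satisfies*

$$\mathbb EG_M\le\frac{6\|e_0\|^2}{\eta(2-\eta\kappa)^2(M+1)},\qquad \mathbb EF_M\le\frac{14\|e_0\|^2}{\eta(2-\eta\kappa)^2M}.$$

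The proof is in Appendix A.3.

A random ordering cannot react to the learner's error, so the converse needs a version of (6) for second moments. Call a rule *feature-based* if it draws each mask afresh from a distribution that depends only on the current $X$, and always has $\operatorname{rank}(I_SX)=\operatorname{rank}X$. The rank condition says that the mask is admissible for all labels. Volume sampling is such a rule.

**Lemma 4.7.** *Let $\eta m>2r$. There are $\delta\in(0,1)$ and $\rho_0>1$, depending only on $m,r,\eta$, with the following property. For an $m\times m$ matrix $\Sigma\succ0$, call $x$ balanced if*

$$1<x_i(\Sigma x)_i<1+\delta\quad\text{and}\quad x_i^2\Sigma_{ii}<2m^3\qquad\text{for all }i.$$

*Then balanced vectors exist. Moreover, there is a diagonal matrix $\Lambda\succ0$, depending on $\Sigma$, such that*

$$\operatorname{tr}(\Lambda Q_T\Sigma Q_T^\top)\ge\rho_0\operatorname{tr}(\Lambda\Sigma)$$

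*for every balanced $x$ and every $T$ with $1\le|T|\le r$.*

The proof is in Appendix A.4.

**Theorem 4.8.** *Let $\eta\kappa>2$. There are $\rho>1$ and $M_0$, depending only on $K,n,s,\eta$, such that for every feature-based rule and every $M\ge M_0$, some finitely supported $\pi$ and unit vector $e_0$ give $\mathbb EF_M\ge\rho^M$ and $\mathbb EG_M\ge\rho^M$.*

*Proof.* Take $H$ and $J$ as in Theorem 4.4, and consider errors in $\mathbb R^J$. For $x\in\mathbb R^J$ without zero entries, let $X(x)$ have columns $x/\|x\|$ and $b_i$ for $i\in H$. A mask of full rank contains $H$, so the task acts on $\mathbb R^J$ by some $Q_T$ with $1\le|T|\le r$.

Let $\mathcal P$ be the set of finitely supported distributions on these tasks and the empty task. For $\pi\in\mathcal P$, put $\mathcal M_\pi(\Sigma)=\mathbb E[Q\Sigma Q^\top]$, where $Q$ is the random one-step error map. Let $\nu_t$ be the supremum of $\mathbb E\|e_t\|^2$ over $\pi\in\mathcal P$ and unit $e_0\in\mathbb R^J$.

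*Step 1: $\nu_M\ge\rho_0^M$ for every $M$.* Suppose that $\nu_M<\rho_0^M$. Mixing $\pi$ equally with the empty task shows that $\nu_t\le2^M\nu_M$ for $t\le M$. The Markov property gives $\nu_{t+t'}\le\nu_t\nu_{t'}$. Hence $C=\sum_{t\ge0}\rho_0^{-t-1}\nu_t$ is finite. The series

$$R(\pi)=\sum_{t\ge0}\rho_0^{-t-1}\mathcal M_\pi^t(I)$$

then converges uniformly in $\pi$. Its values lie in the compact convex set $\mathcal C=\{\Sigma:\ \rho_0^{-1}I\preceq\Sigma\preceq mCI\}$.

For fixed $x$, the set of $\Sigma$ for which $x$ is balanced is open, and by Lemma 4.7 these sets cover $\mathcal C$. A partition of unity subordinate to a finite subcover gives a continuous map $\Sigma\mapsto\pi_\Sigma$, where $\pi_\Sigma$ is supported on tasks $X(x)$ with $x$ balanced for $\Sigma$. By Brouwer's theorem, some $\Sigma\in\mathcal C$ satisfies $\Sigma=R(\pi_\Sigma)$. Thus $\rho_0\Sigma=\mathcal M_{\pi_\Sigma}(\Sigma)+I$, and Lemma 4.7 gives

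$$\rho_0\operatorname{tr}(\Lambda\Sigma)\ge\rho_0\operatorname{tr}(\Lambda\Sigma)+\operatorname{tr}\Lambda,$$

a contradiction.

*Step 2: from error to loss.* By Step 1, for some $\pi\in\mathcal P$ the product $W$ of $M-1$ error maps satisfies $\mathbb E\|W\|^2\ge\rho_0^{M-1}/2$. Consider the orthonormal pairs

$$(f,e)=(b_i,b_j)\quad\text{and}\quad(f,e)=\Big(\frac{b_i-b_j}{\sqrt2},\frac{b_i+b_j}{\sqrt2}\Big),\qquad i\ne j\in J.$$

The functionals $W\mapsto f^\top We$ vanish simultaneously only on multiples of $I$. So $W=tI+W'$ with $\|W'\|\le C_m\max|f^\top We|$, where $C_m$ depends only on $m$. Since $\det Q_T=1-\eta$, the matrix $W$ has an eigenvalue of modulus at most $1$, and so $|t|\le1+\|W'\|$. It follows that, for large $M$, one of the pairs satisfies $\mathbb E(f^\top We)^2\ge c\rho_0^M$, with $c>0$ depending only on $m,r,\eta$.

Start from $e_0=e$. Draw the single-sample task $f$ with probability $1/M$, and otherwise draw from $\pi$. With probability at least $1/(3M)$, the first draw is $f$ and all later draws come from $\pi$. The first task then causes no update, so $e_M=We$, and both $F_M$ and $G_M$ are at least $(f^\top We)^2/M$. Their expectations are at least $c\rho_0^M/(3M^2)$, and any $\rho\in(1,\rho_0)$ works. ∎

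The distribution must be allowed to depend on $M$. For example, let $s=n=\eta=1$ and always train the first coordinate with a nonzero feature. By downward induction on the coordinate, the error stays bounded on each fixed finite collection of tasks.

**Corollary 4.9 (Optimal update magnitude).** *With the infimum taken over $\eta\in(0,1]$ and all feature-based rules,*

$$\frac\kappa{16}\ \le\ \inf\ \limsup_{M\to\infty}\ \sup_{\pi,\ \|e_0\|=1}M\,\mathbb EG_M\ \le\ 6\kappa.$$

*Volume sampling with $\eta=1/\kappa$ achieves the upper bound.*

*Proof.* The upper bound follows from Proposition 4.6. If $\eta>2/\kappa$, the limit is infinite by Theorem 4.8. Otherwise, let $M$ be large and $e_0=b_1$. Draw the task $b_1$ with probability $q=1/(4\eta M)$, and the empty task otherwise. Then

$$\mathbb EG_M=q\big(1-q(2\eta-\eta^2)\big)^M\ge\frac q2\ge\frac\kappa{16M}.\qquad∎$$

Thus a learner can freeze most of its parameters if it also shrinks its updates. The price is a factor of order $\kappa$ in the number of tasks it needs.

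## V. Implications on Practical CL

We first give an algorithm that attains the positive results. We then examine layer-wise freezing and describe the scope of the theory.

### A. Algorithm Framework

**Algorithm 1: Volume-Sampled Frozen Training**

**Input:** $\theta_0$, a budget $s$, and $\eta\in(0,1]$ with $\eta\kappa<2$. **For** $k=1,\dots,M$:

1. Compute a matrix $V$ whose columns are an orthonormal basis of the span of $X_k$.
2. Draw a set $S'$ of $n_k$ coordinates with probability $\det(V^\top I_{S'}V)$.
3. Add $s-n_k$ other coordinates uniformly at random to obtain $S_k$.
4. Update the parameters by (3).

By the Cauchy–Binet formula, Steps 2 and 3 perform volume sampling. The algorithm stores nothing about earlier tasks, yet by Theorem 4.4 no additional information can enlarge its stable region.

### B. Layer-Wise Freezing

Networks are usually frozen block by block, as in [1], [6]. Partition the parameters into $L\ge2$ layers, each with at least two parameters, and allow only masks that are unions of layers.

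For single-sample tasks, the threshold keeps its form: with at most $L'$ trainable layers, bounded forgetting is achievable exactly when $\eta L/L'\le2$. Indeed, drawing $L'$ layers with probability proportional to $\|x_S\|^2$ gives (4) with factor $L/L'$, by direct summation. The converse is Theorem 4.4(b) applied to one coordinate from each layer. With two samples per task, the stable region disappears.

**Theorem 5.1.** *Let $\eta,\alpha\in(0,1]$, and let $e_0$ have no zero entry. There are $c>0$ and an adaptive stream of two-sample tasks with the following property. For every $M\ge L$, if at least $\alpha M$ of the first $M$ masks freeze some layer, then*

$$F_M\ge\frac cM\exp\Big(\frac{\eta\alpha^2M}{576L^3}\Big).$$

*Proof.* Let $J$ contain one coordinate from each layer, and reserve a second coordinate in each layer. Let $z$ be the error on $J$, and put

$$\Psi(z)=\sum_{j\in J}\log|z_j|,\qquad h=L-1,\qquad \epsilon=\frac{\alpha}{144},\qquad \omega=\frac{\eta\epsilon}{h^2}.$$

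At each step, number the layers so that $|z_1|$ is smallest. Set $x_1=-(h-\epsilon)/z_1$ and $x_j=1/z_j$ for $j>1$, so that $x^\top z=\epsilon$.

For $T\ni1$, put $t=\eta\epsilon/(z_1^2\|x_T\|^2)$. Since $h^2/4\le z_1^2\|x_T\|^2\le2h^2$, we have $\omega/2\le t\le4\omega\le1/2$. The map $Q_T$ multiplies $z_1$ by $1+t(h-\epsilon)$, and each other coordinate in $T$ by at least $1-t$. Using $\log(1+v)\ge v-v^2$ for $v\ge-1/2$,

$$\Psi(Q_Tz)-\Psi(z)\ge t\,(L-|T|-\epsilon-2h^2t)\ge t\,(L-|T|-9\epsilon)\ge\frac\omega2\mathbf 1_{\{T\ne J\}}-\frac{\omega\alpha}4.$$

Perturb $x$ as in Theorem 4.4, and apply Lemma 4.3 with $H$ consisting of the reserved coordinate of layer $1$. A mask contains $H$ exactly when $1\in T$. In that case, the perturbation and $\xi$ can be chosen to cost at most $\omega\alpha/8$. In the other case, a small $\xi$ makes the gain exceed $\omega$. The errors on all reserved coordinates remain nonzero, so the construction can be repeated.

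After $M$ steps, $\Psi$ has increased by at least $\omega\alpha M/8$. Since $\Psi(z)\le L\log\|z\|$, we get $\|z\|^2\ge c\exp(\omega\alpha M/(4L))$. The argument of (9) completes the proof. ∎

A small enough update therefore stabilizes the freezing of almost all individual parameters, but no fixed magnitude stabilizes the regular freezing of a layer. In the linear model, this applies to any hybrid rule that decides from gradients how many blocks to freeze.

### C. Analysis and Scope

The threshold is also visible on ordinary random data. For Gaussian tasks with $n$ samples, (4) holds with equality and $\mathbb EP_k=(n/K)I$. Volume sampling then gives exactly

$$\mathbb E\|e_M\|^2=\Big(1+\frac nK\,\eta(\eta\kappa-2)\Big)^M\|e_0\|^2.$$

The same formula, with $n=1$, holds for uniformly random sign features when the $s$ gradient entries of largest magnitude are selected and ties are broken at random.

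The lower bounds have three limits. They are worst-case statements about linear models. They concern the update (3) with a fixed magnitude, so stored data may guide the mask but is not replayed in the loss. The bases $\rho$ in Theorems 4.4 and 4.8 are very close to $1$ in high dimension, and we have not determined their best values. We report no experiments.

## VI. Conclusion

We determined how many parameters a continual linear learner can freeze. Bounded forgetting is achievable exactly when $\eta(K-n+1)\le2(s-n+1)$. A memoryless random mask reaches this limit, and no selection rule passes it. The same limit holds for feature-based masks under random orderings, where it identifies $1/\kappa$ as an update magnitude that is optimal up to a constant factor. Layer-wise freezing has no comparable guarantee, so the granularity of a mask matters as well as its size.

## Appendix A

**A common estimate.** In A.1 and A.4 we have $\eta m>2r$, so $m\ge3$. Fix $\delta\in(0,1)$ such that

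$$\mu:=\eta m(1-\delta)-2r(1+\delta)>0.$$

Let $\Gamma\ge4m^5/\delta$ and $D=m\Gamma^m$. Given $0<u_1\le\dots\le u_m$, put $U_j=u_1+\dots+u_j$. Call $j$ a *gap* if $j=m$ or $u_{j+1}>\Gamma u_j$, and let $j^+$ be the first gap at or after $j$. Then $U_{j^+}\le Du_j$.

Suppose that $a_i\in[1,1+\delta]$ and $1/(2m)\le x_i^2u_i\le2m^3$ for all $i$. For $1\le|T|\le r$, put

$$A=\sum_{i=1}^m a_i,\qquad \ell=\min T,\qquad p_i=x_i^2/\|x_T\|^2.$$

If $j\ge\ell$ is a gap and $i>j$, then $p_i\le x_i^2/x_\ell^2\le4m^4u_\ell/u_i\le\delta/m$. Consequently,

$$\sum_{i\in T,\ i\le j}(\eta Ap_i-2a_i)\ge\mu\qquad\text{for every gap }j\ge\ell. \tag{10}$$

### A.1 Proof of Lemma 4.2

Order the coordinates so that $u_i=z_i^2$ is nondecreasing. We take $x_i=a_i/z_i$, with $a\in[1,1+\delta]^m$ to be chosen. Write $z'=Q_Tz$, $u_i'=z_i'^2$ and $\lambda=\eta A/\|x_T\|^2$. For $i\in T$,

$$\frac{z_i'}{z_i}=1-\frac{\eta Ap_i}{a_i},\qquad u_i'-u_i=\lambda(\eta Ap_i-2a_i). \tag{11}$$

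*Choosing $a$ to prevent cancellation.* For $j\in T$, let $w_j=u_j^{-1}/\sum_{l\in T}u_l^{-1}$. Then

$$\frac{z_i'}{z_i}=\frac{\sum_{j\in T}w_ja_j^2-\eta Aw_ia_i}{\sum_{j\in T}w_ja_j^2}.$$

The denominator is at most $4$. For every $w$ in the closed simplex on $T$, the numerator is a nonzero polynomial in $a$: it has a mixed term if $w_i>0$, and it equals the denominator if $w_i=0$. Finitely many nonzero polynomials have a common nonvanishing point in the cube.

Now take the smallest modulus of a numerator over all $(T,i)$, and maximize it over $a$. This defines a positive continuous function on the product of the simplices. By compactness it has a positive lower bound, independent of $z$. Also, $|z_i'/z_i|\le2m$ by (11). Hence there is $\beta>1$, depending only on $m,r,\eta$, such that for every $z$ some $a$ gives

$$u_i/\beta\le u_i'\le\beta u_i\qquad\text{for all }T\text{ and }i. \tag{12}$$

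Fix this $a$, and take $\Gamma=\max(\beta^2,4m^5/\delta)$.

*Bounding the potential.* Write $U_j'=U_j(z')$, so that $U_j/\beta\le U_j'\le\beta U_j$. By (12), at each gap $j$ the first $j$ coordinates remain the $j$ smallest. We use $\log(U_j'/U_j)\ge(U_j'-U_j)/U_j'$ and distinguish three cases.

- If $j^+<\ell$, then $U_j'=U_j$.
- If $j\ge\ell$ is a gap, then (10) and (11) give $\log(U_j'/U_j)\ge\mu\lambda/(\beta U_j)$.
- If $j<j^+$ and $j^+\ge\ell$, we use that each $u_i$ falls by at most $4\lambda$. This gives $\log(U_j'/U_j)\ge-4m\beta\lambda/U_j\ge-4m\beta D\lambda/U_{j^+}$.

Charge each index $j$ of the third kind to the gap $j^+$. A gap is charged at most $m$ times, and $\gamma^j\le\gamma^{j^+}/\gamma$. With $\gamma=\max(1,8m^2\beta^2D/\mu)$,

$$\Phi(z')-\Phi(z)\ge\sum_{\text{gaps }j\ge\ell}\gamma^j\frac\lambda{U_j}\Big(\frac\mu\beta-\frac{4m^2\beta D}\gamma\Big)\ge\frac{\mu\lambda}{2\beta U_{\ell^+}}.$$

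Finally, $\|x_T\|^2\le4r/u_\ell$ gives $\lambda\ge u_\ell/2$, while $U_{\ell^+}\le Du_\ell$. So $c_0=\mu/(4\beta D)$ works. ∎

### A.2 Proof of Lemma 4.3

Here $e_i$ denotes the $i$th entry of $e$. It suffices to specify the span of the task. It will contain $x$, and $x^\top z\ne0$ then forces $T\ne\emptyset$.

If $\eta<1$ or $H=\emptyset$, use $x$ and the vectors $b_i$ for $i\in H$. Every admissible mask contains $H$. We get $z'=Q_Tz$, and $e_i'=(1-\eta)e_i\ne0$ for $i\in H$.

Otherwise $\eta=1$, and we use $x$ and the vectors $b_i+\varepsilon g_i$ for $i\in H$, where $g_i\in\mathbb R^J$. For nonempty $H_0\subseteq H$ and $T\subseteq J$, consider the system

$$v\in\mathbb R^T,\qquad x^\top v=0,\qquad g_i^\top v=-e_i\quad(i\in H_0). \tag{13}$$

Choose the $g_i$ so that the following hold for all such $H_0$ and $T$.

1. We have $g_i^\top Q_Tz\ne0$ for every $i\in H$.
2. If $|T|\le|H_0|$, then (13) has no solution.
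3. If $|T|>|H_0|$, then the equations are independent, their minimum-norm solution $v^0$ has no zero entry on $T$, and $g_i^\top v^0\ne0$ for $i\in H\setminus H_0$.

Each condition fails only on a null set. This is clear for the first. For the second, $v$ ranges over a space of dimension less than $|H_0|$, whose image under a generic linear map misses a given nonzero vector.

For the third, the entries of $v^0$ are rational in $(g_i)_{i\in H_0}$, so one example suffices. Take $v\in\mathbb R^T$ orthogonal to $x_T$ and without zero entries. Put $g_i=h_i-e_iv/\|v\|^2$, where one $h_i$ is zero and the others are independent vectors in $\mathbb R^T$ orthogonal to $x_T$ and $v$. The equations are then independent. The vector $v$ solves them and lies in the span of their coefficient vectors, so $v^0=v$. The remaining $g_i$ do not affect $v^0$, and generically are not orthogonal to it.

We now let $\varepsilon\to0$ for each of the finitely many masks. Fitting the task forces $e_i'=-\varepsilon g_i^\top z'$ for $i\in H$.

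If $H\subseteq S$, the masked feature matrix has full column rank at $\varepsilon=0$. Hence $z'\to Q_Tz$, and Condition 1 gives $e_i'\ne0$ for small $\varepsilon>0$. This is (i).

Otherwise, put $H_0=H\setminus S$ and $v=\varepsilon(z'-z)\in\mathbb R^T$. By (3), $v$ minimizes

$$\|v\|^2+\varepsilon^2\sum_{i\in H\cap S}(e_i+\varepsilon g_i^\top z+g_i^\top v)^2$$

subject to $x^\top v=-\varepsilon x^\top z$ and $g_i^\top v=-e_i-\varepsilon g_i^\top z$ for $i\in H_0$.

If $|T|\le|H_0|$, Condition 2 makes these constraints infeasible for small $\varepsilon$, so the mask is not admissible. If $|T|>|H_0|$, then $v\to v^0$, and $|z_i'|\to\infty$ for every $i\in T$. The errors on $H_0$ and $J\setminus T$ are unchanged, and $e_i'\to-g_i^\top v^0\ne0$ for $i\in H\cap S$. This is (ii). ∎

### A.3 Proof of Proposition 4.6

We follow the leave-one-out and Cauchy-estimate argument of [11], with the mean-square bound (5) replacing their pathwise contraction property. Put $\chi=\eta\kappa$ and assume $\|e_0\|=1$. The matrices $B_1,\dots,B_M$ of Lemma 4.1 are independent and identically distributed.

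Let $e^{(k)}$ be the final error when step $k$ is omitted. It has the law of $e_{M-1}$ and is independent of $X_k$. Put

$$v_k=e^{(k)}-e_M=(I-B_M)\cdots(I-B_{k+1})B_ke_{k-1}.$$

By Lemma 4.1 and (8),

$$\sum_k\mathbb E\|v_k\|^2\le\eta^2\kappa\sum_k\mathbb E\|P_ke_{k-1}\|^2\le\frac\chi{2-\chi}.$$

The polynomial $f(\zeta)=(I-\zeta B_M)\cdots(I-\zeta B_1)e_0$ satisfies $f'(1)=-\sum_kv_k$. The circle $|\zeta-1|=1-\chi/2$ lies in the disc $|\zeta-1/\chi|\le1/\chi$. On this disc $2\operatorname{Re}\zeta\ge\chi|\zeta|^2$, so (5) gives $\mathbb E\|f(\zeta)\|^2\le1$. Cauchy's formula and Minkowski's inequality then give

$$\Big(\mathbb E\Big\|\sum_kv_k\Big\|^2\Big)^{1/2}\le\frac2{2-\chi}.$$

Therefore

$$M\big(\mathbb E\|e_{M-1}\|^2-\mathbb E\|e_M\|^2\big)=\sum_k\mathbb E\|v_k\|^2+2\,\mathbb E\Big\langle e_M,\sum_kv_k\Big\rangle\le\frac6{2-\chi}.$$

By (5) and $\|X^\top e\|\le\|Pe\|$, the left side is at least $M\eta(2-\chi)\,\mathbb EG_{M-1}$. This proves the first bound.

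For the second, $\|X_k^\top e_M\|^2\le2\|X_k^\top e^{(k)}\|^2+2\|v_k\|^2$. Hence

$$\mathbb EF_M\le2\,\mathbb EG_{M-1}+\frac{2\chi}{(2-\chi)M}\le\frac{14}{\eta(2-\chi)^2M},$$

where we used $\chi(2-\chi)\le1$ and $\eta\le1$. ∎

### A.4 Proof of Lemma 4.7

*Existence.* We combine matrix scaling [18] with the sign choice in Bang's lemma [19]. Rescaling the coordinates, assume $\Sigma_{ii}=1$ for all $i$. Let $\sigma\in\{\pm1\}^m$ maximize $\sigma^\top\Sigma\sigma$. Flipping one sign shows that $\sigma_i(\Sigma\sigma)_i\ge1$.

The function $\frac12x^\top\Sigma x-\sum_i\log|x_i|$ attains a minimum on the open orthant of $\sigma$. At the minimizer, $x_i(\Sigma x)_i=1$ for all $i$, so $x^\top\Sigma x=m$. By Cauchy–Schwarz,

$$\sum_i|x_i|\le x^\top\Sigma\sigma\le\sqrt{m\,\sigma^\top\Sigma\sigma}\le m^{3/2}.$$

Thus $\sqrt{1+\delta/2}\;x$ is balanced.

*Growth.* Return to the original $\Sigma$, and order the coordinates so that $u_i=\Sigma_{ii}$ is nondecreasing. Take $\Gamma=4m^5/\delta$, and define

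$$\Lambda=\sum_{\text{gaps }j}U_j^{-1}I_{\{1,\dots,j\}}.$$

Then $\Lambda\succ0$ and $\operatorname{tr}(\Lambda\Sigma)\le m$.

Let $x$ be balanced and put $a_i=x_i(\Sigma x)_i$, so that $A=x^\top\Sigma x<2m$. Cauchy–Schwarz gives $1<a_i^2\le x_i^2u_iA$, so the hypotheses of (10) hold. The diagonal entries outside $T$ do not change, and for $i\in T$,

$$(Q_T\Sigma Q_T^\top)_{ii}-u_i=\frac\eta{\|x_T\|^2}(\eta Ap_i-2a_i).$$

By (10), every gap contributes a nonnegative amount to the change in $\operatorname{tr}(\Lambda\Sigma)$. Keeping only the gap $\ell^+$ and using $\|x_T\|^2\le2m^4/u_\ell$,

$$\operatorname{tr}(\Lambda Q_T\Sigma Q_T^\top)-\operatorname{tr}(\Lambda\Sigma)\ge\frac{\eta\mu}{\|x_T\|^2U_{\ell^+}}\ge\frac{\eta\mu}{2m^4D}.$$

So $\rho_0=1+\eta\mu/(2m^5D)$ works. ∎
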